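# A short proof of the central limit theorem for weighted particle islands and the double bootstrap algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Moral, Moulines, Olsson and Vergé [5] obtained a central limit theorem for the double bootstrap algorithm, with systematic or adaptive selection of islands, by showing that three operations on weighted archipelagos preserve asymptotic normality. We give one short argument that covers all three operations. It consists of a table of conditional moments and a single fourth-moment bound, and it uses only the inequalities of Hoeffding and Chebyshev and Lyapunov's estimate for characteristic functions. It also removes from the central limit theorem the assumption that the number of islands grows subexponentially in their size.

## 1. Introduction

This paper concerns the fluctuations of *particle island models*. These are sequential Monte Carlo (SMC) methods in which $N=N_1N_2$ particles are split into $N_1$ islands of size $N_2$, so that most of the work can be done in parallel. Distributed resampling was studied by Bolić, Djurić and Hong [1]. In the algorithms of Vergé, Dubarry, Del Moral and Moulines [11], entire islands are also resampled. This happens either at every iteration, in the *double bootstrap* (B²) algorithm, or when the island weights become skewed, in its adaptive version (B²ASIL).

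For a single population, the central limit theorem (CLT) is classical [2, 4, 7, 10]. For islands, [11] studies bias and variance in an iterated limit, and Heine and Whiteley [8] prove a CLT for the algorithm of [1] with groups of fixed size. The CLT for B² and B²ASIL as $N_1$ and $N_2$ grow *jointly* is the main theorem of [5], whose proof is the only one we know. That proof carries six properties through three operations. It analyzes eleven triangular arrays with the limit theorems of [7], and it needs a dedicated lemma for their Lindeberg conditions.

Our aim is to replace this case analysis by one argument, which rests on two observations. First, the three operations have the same form: given the input, the new islands are independent, and each new island weight is a known number times a bounded factor. Second, the exponential deviation bound of the *output* gives a crude fourth-moment bound, and this bound controls every error term, whatever the operation. The operations then differ only through four conditional moments, each computed in one line.

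The paper makes two contributions.

- It proves the preservation theorems of [5] for general archipelagos, and from them the CLT for B² and B²ASIL, without using any result of [5] or [7].
- It shows that this CLT holds for arbitrary $N_1,N_2\to\infty$. The growth assumption of [5] is replaced by a weaker property, which the algorithms always have.

Two auxiliary statements of [5] need an additional hypothesis; see Remarks 3.3 and 4.3. Neither correction restricts the CLT for the algorithms.

The framework and the variance formulas are those of [5], as is the use of Hoeffding's inequality to propagate deviation bounds. Splitting each step into a conditional mean and conditionally independent noise is the method of [2, 7]. Working with unnormalized measures is standard [3], and inequality (5.2) below is the usual bound for ratios, as in [6, Lemma 4].

Section 2 recalls the definitions. Section 3 states the preservation theorems, and Section 4 derives the CLT from them. The preservation theorems are proved in Section 5. Appendix A contains a standard lemma and a counterexample.

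## 2. Preliminaries

### 2.1. Some notation

Limits are taken along an arbitrary sequence of pairs $(N_1,N_2)$ with $N_1\to\infty$ and $N_2\to\infty$. The arrow $\to$ denotes convergence in probability and $\Rightarrow$ convergence in distribution. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ have their usual meaning. The Gaussian law $\mathsf N(0,s)$ may have variance $s=0$.

Test functions $f,h$ are bounded and measurable, and $\|\cdot\|$ is the supremum norm. We write $\mu f=\int f\,d\mu$ for a measure and $Kf(x)=\int K(x,dy)f(y)$ for a kernel. Constants $C$ may depend on the model and the test functions, but not on $N_1$, $N_2$ or the island.

For quantities indexed by the islands, we put
$$\langle x\rangle=\frac1{N_1}\sum_{i=1}^{N_1}x_i .$$
Products inside the brackets are taken island by island.

### 2.2. Weighted particle islands and archipelagos

An *archipelago* consists of random particles $\xi_{ij}$ in a measurable space, particle weights $\omega_{ij}$, and island weights $\Omega_i$, for $i\le N_1$ and $j\le N_2$. All weights are positive, and the $\omega_{ij}$ are bounded by a constant $|\omega|_\infty$. Set
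$$A_i=\frac{\Omega_i}{\langle\Omega\rangle},\qquad v_{ij}=\frac{\omega_{ij}}{\sum_k\omega_{ik}},$$
and attach three measures to island $i$:
$$\lambda_if=\frac1{N_2}\sum_j\omega_{ij}f(\xi_{ij}),\qquad \pi_if=\sum_jv_{ij}f(\xi_{ij}),\qquad \kappa_if=N_2\sum_jv_{ij}^2f(\xi_{ij}).$$
Note that $\langle A\rangle=1$ and $\kappa_i1\le N_2$. The estimator defined by the archipelago is $\langle A\,\pi f\rangle$.

### 2.3. Convergence properties of archipelagos

Given a probability measure $\eta$ and a constant $\varrho>0$, write
$$\Delta_ih=\lambda_ih-\varrho\,\eta h,\qquad X_i(h)=\sqrt{N_2}\,(\pi_ih-\eta h).$$
The next two definitions are those of [5] in this notation.

**Definition 2.1** (exponential deviation). An archipelago satisfies **(D)** for $(\eta,\varrho)$ if there are $c_1,c_2>0$ such that, for all $N_1$, $N_2$, $h$ and $\epsilon>0$,
$$\mathbb P\Big(\max_i|\Delta_ih|\ge\epsilon\Big)\le c_1N_1\exp\big(-c_2N_2\epsilon^2/\|h\|^2\big).$$

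**Definition 2.2** (asymptotic normality). Let $\sigma^2,\nu^2$ be nonnegative functionals and $\mu_1,\mu_2,\mu_3$ finite measures. An archipelago is *asymptotically normal* for $(\eta,\sigma^2,\nu^2,\mu_1,\mu_2,\mu_3)$ if, for all $h$ and $f$,

- **(AN1)** $\sqrt{N_1}\,\langle A\,X(h)\rangle\Rightarrow\mathsf N(0,\sigma^2(h))$;
- **(AN2)** $\langle A\,X(h)^2\rangle\to\nu^2(h)$;
- **(AN3)** $\langle A^2\,\pi f\rangle\to\mu_1f$;
- **(AN4)** $\langle A^2\,\kappa f\rangle\to\mu_2f$;
- **(AN5)** $\langle A\,\kappa f\rangle\to\mu_3f$;
- **(AN6)** $\max_iA_i=O_{\mathbb P}(1)$.

The left side of (AN1) equals $\sqrt N(\langle A\,\pi h\rangle-\eta h)$, so (AN1) is the CLT. Adding a constant to $h$ changes neither $\sigma^2(h)$ nor $\nu^2(h)$, and we therefore specify these functionals on centered $h$.

The growth assumption of [5] is

**(S)** $N_1e^{-\beta N_2}\to0$ for every $\beta>0$.

We use the following property instead.

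**Definition 2.3** (few deviating islands). An archipelago satisfies **(F)** for $(\eta,\varrho)$ if, for all $h$ and $\epsilon>0$,
$$N_2\,\big\langle\mathbf 1\{|\Delta h|\ge\epsilon\}\big\rangle\to0 .$$

Together, (D) and (S) imply (F), because the average above is then zero with probability tending to one.

## 3. Main results

### 3.1. Operations on weighted archipelagos

A tilde marks quantities belonging to the output of an operation. In each operation, all draws are conditionally independent given the input.

*Selection on the island level (SIL).* Each output island is a copy of an input island, including its particle weights. Island $k$ is chosen with probability $A_k/N_1$. We set $\tilde\Omega_i=1$ and $(\tilde\eta,\tilde\varrho)=(\eta,\varrho)$.

*Selection on the individual level (SiL).* Draw $\tilde\xi_{ij}\sim\pi_i$. We set $\tilde\omega_{ij}=1$, $\tilde\Omega_i=\Omega_i$ and $(\tilde\eta,\tilde\varrho)=(\eta,1)$.

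*Mutation.* Let $R$ be a Markov kernel, possibly into another space, and let $Q(x,dy)=w(x,y)R(x,dy)$. The function $w$ is bounded, and it is positive because weights must stay positive. Draw $\tilde\xi_{ij}\sim R(\xi_{ij},\cdot)$ and set
$$w_{ij}=w(\xi_{ij},\tilde\xi_{ij}),\qquad\tilde\omega_{ij}=\omega_{ij}w_{ij},\qquad\tilde\Omega_i=\Omega_i\,\frac{\tilde\lambda_i1}{\lambda_i1}.$$
With $\bar Q=Q/\eta Q1$ and $\bar w=w/\eta Q1$, we set $(\tilde\eta,\tilde\varrho)=(\eta\bar Q,\ \varrho\,\eta Q1)$. We also write
$$R(\bar w^2f)(x)=\int R(x,dy)\,\bar w(x,y)^2f(y),\qquad\Gamma h=R(\bar w^2h^2)-(\bar Qh)^2 .$$

### 3.2. Preservation of the convergence properties

**Theorem 3.1.** *Apply any of the three operations to an archipelago satisfying (D) for $(\eta,\varrho)$. Then the output satisfies (D) for $(\tilde\eta,\tilde\varrho)$. If the input also satisfies (F) and (AN6), then the output satisfies (F).*

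**Theorem 3.2.** *Let the input satisfy (D) and be asymptotically normal for $(\eta,\sigma^2,\nu^2,\mu_1,\mu_2,\mu_3)$. In the case of Mutation, assume also (F). Then the output is asymptotically normal, with target $\tilde\eta$ and the following parameters, where $\tilde\eta h=0$ and $f$ is arbitrary.*

| | SIL | SiL | Mutation |
|---|---|---|---|
| $\tilde\sigma^2(h)$ | $\sigma^2(h)+\nu^2(h)$ | $\sigma^2(h)+\mu_1(h^2)$ | $\sigma^2(\bar Qh)+\mu_2\Gamma h$ |
| $\tilde\nu^2(h)$ | $\nu^2(h)$ | $\nu^2(h)+\eta(h^2)$ | $\nu^2(\bar Qh)+\mu_3\Gamma h$ |
| $\tilde\mu_1f$ | $\eta f$ | $\mu_1f$ | $\mu_1\bar Qf$ |
| $\tilde\mu_2f$ | $\mu_3f$ | $\mu_1f$ | $\mu_2R(\bar w^2f)$ |
| $\tilde\mu_3f$ | $\mu_3f$ | $\eta f$ | $\mu_3R(\bar w^2f)$ |

*For Mutation, (F) is needed only for (AN2) and (AN5).*

**Remark 3.3.** The three columns correspond to Theorems 3.3, 3.6 and 3.9 of [5] (we use the numbering of the arXiv version). The first of these assumes (S), which turns out to be unnecessary. The third is stated in [5] without (S), but Example A.2 shows that its formulas for (AN2) and (AN5) can then fail. Theorem 3.2 gives its other four conclusions without any extra assumption, and all six under (S).

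## 4. Applications

### 4.1. Feynman–Kac models

Let $\eta_0$ be a probability measure, and let $Q_n(x,dy)=w_n(x,y)R_n(x,dy)$, $n\ge0$, be kernels as in the Mutation operation. The Feynman–Kac flow is defined by
$$\eta_{n+1}=\eta_n\bar Q_n,\qquad\bar Q_n=Q_n/\eta_nQ_n1 .$$
We also put $\bar w_n=w_n/\eta_nQ_n1$. For $\ell<n$, define
$$V_{\ell,n}(h)=\frac{\eta_\ell R_\ell\big\{w_\ell^2\,[Q_{\ell+1}\cdots Q_{n-1}(h-\eta_nh)]^2\big\}}{(\eta_\ell Q_\ell\cdots Q_{n-1}1)^2},$$
where an empty product of kernels is the identity. We have $\eta_\ell Q_\ell\cdots Q_{n-1}1=\prod_{p=\ell}^{n-1}\eta_pQ_p1$. Hence, if $\eta_{n+1}h=0$,
$$V_{\ell,n}(\bar Q_nh)=V_{\ell,n+1}(h),\qquad\eta_nR_n(\bar w_n^2h^2)=V_{n,n+1}(h).\tag{4.1}$$

### 4.2. The double bootstrap algorithm and its adaptive version

At time $0$, the particles are independent with law $\eta_0$, and all weights equal one. Mutation with $(Q_0,R_0)$ gives the archipelago at time $1$.

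At time $n\ge1$, a decision $E_n\in\{0,1\}$ is computed from the current archipelago, and SIL is applied if $E_n=1$. Then SiL and Mutation with $(Q_n,R_n)$ give the archipelago at time $n+1$. The two algorithms are:

- **B²:** $E_n=1$.
- **B²ASIL:** $E_n=\mathbf 1\{\langle A^2\rangle-1>\tau\}$, for a threshold $\tau>0$. Here $\langle A^2\rangle-1$ is the squared coefficient of variation of the island weights.

The first result concerns one iteration started from an arbitrary archipelago, as in [5, Theorem 4.2].

**Theorem 4.1.** *Let the archipelago at time $n\ge1$ satisfy (D) and (F) and be asymptotically normal for $(\eta_n,\sigma_n^2,\nu_n^2,\mu_1^{(n)},\mu_2^{(n)},\mu_3^{(n)})$. Suppose that $E_n\to\varepsilon_n$ for a constant $\varepsilon_n\in\{0,1\}$. Then the archipelago at time $n+1$ satisfies (D) and (F) and is asymptotically normal with target $\eta_{n+1}$. With $m_n=\varepsilon_n\eta_n+(1-\varepsilon_n)\mu_1^{(n)}$ and $\eta_{n+1}h=0$, its parameters are*
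$$\begin{aligned}
\sigma_{n+1}^2(h)&=\sigma_n^2(\bar Q_nh)+\varepsilon_n\nu_n^2(\bar Q_nh)+m_nR_n(\bar w_n^2h^2),\\
\nu_{n+1}^2(h)&=\nu_n^2(\bar Q_nh)+\eta_nR_n(\bar w_n^2h^2),
\end{aligned}$$
$$\mu_1^{(n+1)}f=m_n\bar Q_nf,\qquad\mu_2^{(n+1)}f=m_nR_n(\bar w_n^2f),\qquad\mu_3^{(n+1)}f=\eta_nR_n(\bar w_n^2f).$$
*For B²ASIL, the assumption on $E_n$ holds with $\varepsilon_n=\mathbf 1\{\mu_1^{(n)}1>1+\tau\}$ whenever $\mu_1^{(n)}1\ne1+\tau$.*

*Proof.* Consider the archipelago after the optional SIL step. Its islands are copies of old ones, so it satisfies (D). With probability tending to one, it coincides with the archipelago obtained from the same draws and the decision $\varepsilon_n$. By Theorems 3.1 and 3.2, it therefore satisfies (F) and is asymptotically normal, with $(\sigma^2,\nu^2,\mu_1)$ equal to $(\sigma_n^2+\varepsilon_n\nu_n^2,\ \nu_n^2,\ m_n)$.

Now apply the two theorems to SiL and then to Mutation. The terms $m_n\{(\bar Q_nh)^2\}$ and $\eta_n\{(\bar Q_nh)^2\}$ added by SiL cancel the negative term of $\Gamma h$, which gives the formulas. The last assertion is (AN3) with $f=1$. ∎

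We can now prove the main theorem of [5] (Corollaries 4.3 and 4.4 there), without (S).

**Corollary 4.2.** *Let $N_1,N_2\to\infty$ at arbitrary rates. Every archipelago produced by B² or B²ASIL satisfies (D) and (F) and is asymptotically normal, with $\mu_1^{(n)}=\eta_n$. In particular, at time $n$,*
$$\sqrt N\,\big(\langle A\,\pi h\rangle-\eta_nh\big)\Rightarrow\mathsf N(0,\sigma_n^2(h)).$$
*We have $\sigma_0^2(h)=\nu_0^2(h)=\eta_0\{(h-\eta_0h)^2\}$ and, for $n\ge1$,*
$$\sigma_n^2(h)=\sum_{\ell=0}^{n-1}\Big(1+\sum_{p=\ell+1}^{n-1}\varepsilon_p\Big)V_{\ell,n}(h),\qquad\nu_n^2(h)=\sum_{\ell=0}^{n-1}V_{\ell,n}(h).$$
*For B², every $\varepsilon_p$ equals $1$, so the coefficient of $V_{\ell,n}$ in $\sigma_n^2$ is $n-\ell$. For B²ASIL, $\varepsilon_p=\mathbf 1\{\mu_1^{(p)}1>1+\tau\}=0$.*

*Proof.* The archipelago with unit weights on a one-point space satisfies (D) and (F). It is asymptotically normal with $\sigma^2=\nu^2=0$ and with all three measures equal to the point mass. Mutating it with $Q=R=\eta_0$ produces the archipelago at time $0$. So Theorems 3.1 and 3.2 give the case $n=0$, with $\mu_1^{(0)}=\mu_2^{(0)}=\mu_3^{(0)}=\eta_0$. A second Mutation gives $\sigma_1^2=\nu_1^2=V_{0,1}$ and $\mu_1^{(1)}=\eta_1$.

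Assume the claim at time $n\ge1$. Since $\mu_1^{(n)}1=1<1+\tau$, Theorem 4.1 applies to both algorithms, with $m_n=\eta_n$. Its formulas and (4.1) give the claim at time $n+1$. ∎

**Remark 4.3.** The case $\mu_1^{(n)}1=1+\tau$ is not excluded in [5, Theorem 4.2], where it is assigned $\varepsilon_n=0$. This can be wrong. Take $\tau<1$ and independent particles with law $\eta_n$ and unit weights. Give half of the islands weight $1+a_N$ and half weight $1-a_N$, where $a_N<1$ decreases strictly to $\sqrt\tau$. Then $\mu_1^{(n)}1=1+\tau$, yet SIL is always performed.

The equality case never arises in Corollary 4.2. It would arise if B² were defined by $\tau=0$, which is why we define systematic selection directly by $E_n=1$.

## 5. Proofs

### 5.1. A common form and a moment bound

In Mutation, replacing $(Q,w)$ by $(\bar Q,\bar w)$ divides all output weights by a constant. This rescales $\tilde\Delta_i$ and leaves $\tilde A_i$, $\tilde\pi_i$ and $\tilde\kappa_i$ unchanged. We may therefore assume that $\eta Q1=1$.

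Write $\mathbb E_N$ and $\operatorname{Var}_N$ for conditional expectation and variance given the input. In all three operations,
$$\tilde A_i=\frac{B_iG_i}{\langle BG\rangle},\qquad(B_i,G_i)=\begin{cases}(1,\,1)&\text{for SIL},\\(A_i,\,1)&\text{for SiL},\\(A_i,\ \tilde\lambda_i1/\lambda_i1)&\text{for Mutation}.\end{cases}\tag{5.1}$$
The $B_i$ are functions of the input, and $\langle B\rangle=1$. The $G_i$ are bounded by a constant, since $G_i=\sum_jv_{ij}w_{ij}\le\|w\|$ for Mutation. Given the input, the pairs formed by $G_i$ and the $i$th output island are independent.

For any archipelago, $\varrho(\pi_ih-\eta h)=\Delta_ih-(\pi_ih)\,\Delta_i1$. Hence
$$|\pi_ih-\eta h|\le\varrho^{-1}\big(|\Delta_ih|+\|h\|\,|\Delta_i1|\big).\tag{5.2}$$

**Lemma 5.1.** *Under (D), $\ \mathbb E[X_i(h)^4]+\mathbb E[(\kappa_i1)^2]\le C\sqrt{N_1}$.*

*Proof.* Integrating the tail bound (D) gives
$$\mathbb E\big[(\sqrt{N_2}\,\Delta_ih)^8\big]\le c_1N_1\int_0^\infty8t^7e^{-c_2t^2/\|h\|^2}\,dt=CN_1 .$$
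By the Cauchy–Schwarz inequality, $\mathbb E[(\sqrt{N_2}\,\Delta_ih)^4]\le C\sqrt{N_1}$. With (5.2), this bounds the first term.

For the second term, $\kappa_i1\le N_2\max_jv_{ij}\le\min(N_2,\,|\omega|_\infty/\lambda_i1)$. Distinguishing whether or not $\lambda_i1\ge\varrho/2$, we obtain
$$\kappa_i1\le2|\omega|_\infty/\varrho+4N_2(\Delta_i1)^2/\varrho^2 .$$
Square this and take expectations. ∎

### 5.2. Proof of Theorem 3.1

For SIL, output islands are copies of input islands, so (D) is inherited. Moreover,
$$N_2\,\mathbb E_N\big\langle\mathbf 1\{|\tilde\Delta h|\ge\epsilon\}\big\rangle=N_2\big\langle A\,\mathbf 1\{|\Delta h|\ge\epsilon\}\big\rangle\to0$$
by (F) and (AN6). The conditional Markov inequality gives (F) for the output.

For SiL and Mutation, we may take $\|h\|=1$. Given the input, $\tilde\lambda_ih$ is an average of $N_2$ independent variables bounded in absolute value by $|\tilde\omega|_\infty$. By Hoeffding's inequality [9], the difference $H_i=\tilde\lambda_ih-\mathbb E_N\tilde\lambda_ih$ satisfies
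$$\mathbb P(|H_i|\ge\epsilon)\le2\exp\big(-N_2\epsilon^2/(2|\tilde\omega|_\infty^2)\big).$$
The remainder $\tilde\Delta_ih-H_i$ equals $\pi_ih-\eta h$ for SiL and $\Delta_i(Qh)$ for Mutation. Put $(K,f)=(1/\varrho,\,h)$ in the first case and $(K,f)=(\|w\|,\,Qh/\|w\|)$ in the second. Then $\|f\|\le1$ and, using (5.2) for SiL,
$$\{|\tilde\Delta_ih|\ge3\epsilon\}\subset\{|H_i|\ge\epsilon\}\cup\{|\Delta_if|\ge\epsilon/K\}\cup\{|\Delta_i1|\ge\epsilon/K\}.$$
Taking the union over $i$ gives (D). Averaging the indicators over $i$ gives (F), because $N_2\,\mathbb P(|H_i|\ge\epsilon)\to0$ uniformly in $i$. ∎

### 5.3. Proof of Theorem 3.2

Fix $h$ with $\tilde\eta h=0$, and fix $f\ge0$, which suffices by linearity. Define
$$Y_i=G_i\,\tilde X_i(h),\qquad P_i=G_i\,\tilde\pi_if,\qquad Z_i=G_i^2\,\tilde\kappa_if .$$

**Step 1: conditional moments.** For SIL, each of these variables is evaluated at one randomly drawn input island. For SiL, $\tilde\kappa_i=\tilde\pi_i$ is the empirical measure of $N_2$ independent draws from $\pi_i$. For Mutation, $G_i\tilde v_{ij}=v_{ij}w_{ij}$ and $\eta Qh=0$, so that
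$$Y_i=\sqrt{N_2}\sum_jv_{ij}w_{ij}h(\tilde\xi_{ij}),\qquad P_i=\sum_jv_{ij}w_{ij}f(\tilde\xi_{ij}),\qquad Z_i=N_2\sum_jv_{ij}^2w_{ij}^2f(\tilde\xi_{ij})$$
are sums of conditionally independent terms. This gives the following table.

| | SIL ($B=1$) | SiL ($B=A$) | Mutation ($B=A$) |
|---|---|---|---|
| $\mathbb E_NY_i$ | $\langle AX(h)\rangle$ | $X_i(h)$ | $X_i(Qh)$ |
| $\operatorname{Var}_NY_i$ | $\langle AX(h)^2\rangle-\langle AX(h)\rangle^2$ | $\pi_i(h^2)-X_i(h)^2/N_2$ | $\kappa_i\Gamma h$ |
| $\mathbb E_NP_i$ | $\langle A\,\pi f\rangle$ | $\pi_if$ | $\pi_iQf$ |
| $\mathbb E_NZ_i$ | $\langle A\,\kappa f\rangle$ | $\pi_if$ | $\kappa_iR(w^2f)$ |

By (AN1), $\langle AX(h)\rangle\to0$, and $\langle A\,\pi g\rangle\to\eta g$ for every test function $g$. By (AN2) and (AN6), $\langle A^qX(h)^2\rangle/N_2\to0$ for $q=1,2$.

Let $s_0$ and $s_1$ be the two summands of $\tilde\sigma^2(h)$, in the order shown in Theorem 3.2. Average the table against $B$ or $B^2$, and use $\mathbb E_NY_i^2=(\mathbb E_NY_i)^2+\operatorname{Var}_NY_i$. The properties (AN1)–(AN5) of the input then give
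$$\sqrt{N_1}\,\langle B\,\mathbb E_NY\rangle\Rightarrow\mathsf N(0,s_0),\qquad\langle B^2\operatorname{Var}_NY\rangle\to s_1,\tag{5.3}$$
$$\begin{aligned}
\langle B\,\mathbb E_NY^2\rangle&\to\tilde\nu^2(h),&\langle B^2\,\mathbb E_NP\rangle&\to\tilde\mu_1f,\\
\langle B^2\,\mathbb E_NZ\rangle&\to\tilde\mu_2f,&\langle B\,\mathbb E_NZ\rangle&\to\tilde\mu_3f .
\end{aligned}\tag{5.4}$$

**Step 2: removing the conditional expectations.** The output satisfies (D) by Theorem 3.1, so Lemma 5.1 applies to it. Since $G_i$ and $P_i$ are bounded, each choice $S_i\in\{Y_i^2,P_i,Z_i\}$ satisfies $\mathbb E[S_i^2]\le C\sqrt{N_1}$. Also $\max_iB_i=O_{\mathbb P}(1)$ by (AN6). Conditional independence gives, for $q=1,2$,
$$\operatorname{Var}_N\langle B^qS\rangle\le\frac{\max_iB_i^{2q}}{N_1}\,\langle\mathbb E_NS^2\rangle=O_{\mathbb P}(N_1^{-1/2}).$$
By Chebyshev's inequality, $\mathbb E_N$ may be deleted from all four limits in (5.4).

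The same bound controls the CLT. The variables $U_i=B_i(Y_i-\mathbb E_NY_i)/\sqrt{N_1}$ satisfy
$$\sum_i\mathbb E_NU_i^4\le\frac{16\max_iB_i^4}{N_1}\,\langle\mathbb E_NY^4\rangle=O_{\mathbb P}(N_1^{-1/2}).$$
So (5.3) and Lemma A.1 apply. Altogether,
$$\begin{gathered}
\sqrt{N_1}\,\langle BY\rangle\Rightarrow\mathsf N(0,\tilde\sigma^2(h)),\qquad\langle BY^2\rangle\to\tilde\nu^2(h),\\
\langle B^2P\rangle\to\tilde\mu_1f,\qquad\langle B^2Z\rangle\to\tilde\mu_2f,\qquad\langle BZ\rangle\to\tilde\mu_3f .
\end{gathered}\tag{5.5}$$
For SIL and SiL we have $G_i=1$ and $\tilde A_i=B_i$. Thus (5.5) is exactly (AN1)–(AN5) for the output, and (AN6) is immediate.

**Step 3: renormalizing after Mutation.** Here $B=A$ and $G_i=\sum_jv_{ij}w_{ij}$. The conditional mean of $G_i$ is $1+X_i(Q1)/\sqrt{N_2}$, and its conditional variance is at most $\|w\|^2\kappa_i1/N_2$. By (AN2) and (AN5) for the input,
$$\mathbb E_N\langle A(G-1)^2\rangle\le N_2^{-1}\big(\langle AX(Q1)^2\rangle+\|w\|^2\langle A\,\kappa1\rangle\big)\to0 .$$
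Since $\langle A\rangle=1$, it follows that $\langle A|G-1|\rangle\to0$, and in particular $\langle AG\rangle\to1$.

In view of (5.1), this gives (AN6) for the output, and it turns the first and fourth limits in (5.5) into (AN1) and (AN4). It also gives (AN3), because $\langle\tilde A^2\tilde\pi f\rangle=\langle A^2GP\rangle/\langle AG\rangle^2$ and
$$|\langle A^2GP\rangle-\langle A^2P\rangle|\le C\,\max_iA_i\,\langle A|G-1|\rangle\to0 .$$

For (AN2) and (AN5), put $T_i=A_iG_i\tilde X_i(h)^2$ and $T_i=A_iG_i\,\tilde\kappa_if$, respectively. In both cases $0\le T_i\le CN_2A_i$. We need the limit of $\langle T\rangle$, while (5.5) provides that of $\langle GT\rangle$.

The input satisfies (F) by assumption, and the output satisfies it by Theorem 3.1. Since $G_i=(\varrho+\tilde\Delta_i1)/(\varrho+\Delta_i1)$, we get $N_2\langle\mathbf 1\{|G-1|>\epsilon\}\rangle\to0$ for every $\epsilon>0$. Consequently
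$$|\langle GT\rangle-\langle T\rangle|\le\epsilon\langle T\rangle+C\max_iA_i\cdot N_2\big\langle\mathbf 1\{|G-1|>\epsilon\}\big\rangle=\epsilon\langle T\rangle+o_{\mathbb P}(1).$$
As $\epsilon$ is arbitrary, $\langle T\rangle$ has the same limit as $\langle GT\rangle$. This completes the proof. ∎

**Remark 5.2.** The table also gives the consistency theorems of [5]. Assume only that $\langle A\,\pi f\rangle\to\eta f$ for all $f$ and that $\max_iA_i=o_{\mathbb P}(N_1)$. Then $\langle B\,\mathbb E_NP\rangle\to\tilde\eta f$ and $\operatorname{Var}_N\langle BP\rangle\le C\max_iB_i/N_1\to0$, so $\langle BP\rangle\to\tilde\eta f$. Taking $f=1$ gives $\langle BG\rangle\to1$, and both properties pass to the output by (5.1).

## Appendix A. Technical results

The following conditional form of Lyapunov's theorem is standard. We include the proof for completeness.

**Lemma A.1.** *Let $U_1,\dots,U_{N_1}$ be independent and centered conditionally on a $\sigma$-field $\mathcal F_N$, and write $\mathbb E_N=\mathbb E[\,\cdot\mid\mathcal F_N]$. Suppose that*
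$$u=\sum_i\mathbb E_NU_i^2\to s_1,\qquad L=\sum_i\mathbb E_NU_i^4\to0 .$$
*If $M$ is $\mathcal F_N$-measurable and $M\Rightarrow\mathsf N(0,s_0)$, then $M+\sum_iU_i\Rightarrow\mathsf N(0,s_0+s_1)$.*

*Proof.* Fix $t\in\mathbb R$ and put $u_i=\mathbb E_NU_i^2$. Compare both $\mathbb E_Ne^{\mathrm itU_i}$ and $e^{-t^2u_i/2}$ with $1-t^2u_i/2$. Taylor's formula and the Cauchy–Schwarz inequality give
$$\big|\mathbb E_Ne^{\mathrm it\sum_iU_i}-e^{-t^2u/2}\big|\le\sum_i\big(|t|^3\,\mathbb E_N|U_i|^3+t^4u_i^2\big)\le|t|^3\sqrt{uL}+t^4L\to0 .$$
Thus $\mathbb E_Ne^{\mathrm it\sum_iU_i}$ tends to $e^{-t^2s_1/2}$ in probability, and in $L^1$ because it is bounded. Multiply by $e^{\mathrm itM}$ and take expectations. ∎

The example below is not used in any proof. It shows that (F) cannot be dropped for Mutation.

**Example A.2.** Let $\eta$ be uniform on $\{0,1\}$, let $N_2$ be even, and take $N_1=N_28^{N_2}$ and $\Omega_i=1$. For each $x\in\{0,1\}$, let $N_1/N_2$ exceptional islands have all their particles at $x$, with weights $1,N_2^{-2},\dots,N_2^{-2}$. Every other island has unit weights and half of its particles in each state.

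Since $|\Delta_ih|\le2\|h\|$ and $N_1e^{-2N_2}\ge1$, property (D) holds with $\varrho=1$, $c_1=2$ and $c_2=1/2$. (For other pairs $(N_1,N_2)$, independent particles with unit weights satisfy (D) with the same constants.) Direct evaluation shows that the archipelago is asymptotically normal with
$$\sigma^2=0,\qquad\nu^2(h)=\tfrac12\big(h(1)-h(0)\big)^2,\qquad\mu_1=\eta,\qquad\mu_2=\mu_3=3\eta .$$

Mutate with $R$ the identity kernel and $w(x,y)=x+\frac12$. Then $\eta Q1=1$, $\Gamma=0$ and $\tilde\eta=(\frac14,\frac34)$. The exceptional islands at $x$ get weight $x+\frac12$, and the others keep weight one.

For $h(0)=-3$ and $h(1)=1$, the limit in (AN2) is $\frac12\cdot9+\frac32\cdot1=6$, whereas the formula of Theorem 3.2 gives $\nu^2(Qh)=\frac92$. For $f=1$, the limit in (AN5) is $\frac54+2=\frac{13}4$, whereas the formula gives $\mu_3R(w^2)=\frac{15}4$.
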